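# Can Everyone Gain from Banning the Box? Wages, Tests, and Statistical Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patty and Penn show that hiding an applicant's group from an employer ("banning the box") can be a Pareto improvement. Their wage is fixed, and the advantaged group is at best indifferent. We ask how much more is possible when the employer posts the wage but still cannot commit to a hiring rule. We allow any test of qualification common to the two groups, and we compare employer-optimal equilibria. Cost distributions exist for which the ban strictly benefits the employer and both groups, harming no worker, if and only if the test's likelihood ratio takes at least two values other than 0 and 1. This holds for all group sizes, on an open set of cost distributions, and even when the box permits a separate wage for each group. Workers' proportional gains are unbounded. Profit grows by a factor of at most the reciprocal of the advantaged group's share, which is tight for every test whose favorable results differ in strength. Across Patty and Penn's tests that reveal qualification more often than its absence, the tight factor is 4.

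## 1 Introduction

Rules that keep information from employers are usually debated as transfers. If criminal records are hidden, applicants with records may gain, while employers and other applicants bear the cost of coarser screening. There is evidence that these costs are real (Doleac and Hansen 2020).

Patty and Penn (2023) show that there need not be a loser. In their model, workers decide whether to become qualified before an employer tests them. Banning the box (BTB) changes the return to qualification, and it can benefit both the employer and the disadvantaged group at no cost to the advantaged group. The advantaged group never gains, however. Their wage is also exogenous, and letting the employer choose it is the first extension they propose.¹

This article shows how far their conclusion can be strengthened in that extension. BTB can (1) strictly benefit the employer and both groups, (2) do so even though it takes away the employer's ability to set wages by group, and (3) move a market from an arbitrarily small share of the efficient surplus to all of it. We identify exactly which tests permit the first two conclusions, and we bound the employer's gain.

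¹ We refer throughout to the arXiv version of their article. The statement of its Proposition 2 interchanges the two players' preferences. We follow its proof and the summary in their Section 8.

### 1.1 Information, Wages, and Commitment

A higher wage induces qualification only if the employer will later hire in a way that rewards it. The employer may be too skeptical of one group, or too trusting of another, for this to happen. Pooling the groups can correct either problem, and so makes a generous offer more productive. The employer may respond by improving the offer, and workers in both groups then receive the better terms.

## 2 Our Model

We keep Patty and Penn's payoffs and add an initial stage at which the employer posts wages. With the box, the employer either must post a **common wage** or may post **group-specific wages**. We also allow general tests and cost distributions. Call a test **simple** if its likelihood ratio takes only one value other than 0 and 1. Comparing employer-optimal equilibria, we find the following.

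1. BTB cannot strictly Pareto dominate the box
   - when the test is simple (Proposition 1), or
   - when wages are group-specific and there is only one affordable cost of qualification (Proposition 2).
2. With a common wage, the employer and every worker can strictly gain under Patty and Penn's own tests and costs (Proposition 3).
3. For every test that is not simple, there are markets with two affordable costs in which BTB strictly Pareto dominates the box, even with group-specific wages (Proposition 4).
4. With group-specific wages, the employer's proportional gain is unbounded across markets exactly when the test's favorable results differ in strength (Propositions 1 and 5).

### 2.1 Related Models

The theory of statistical discrimination begins with Phelps (1972) and Arrow (1973). Our continuation game is that of Coate and Loury (1993), and Lemma 1 is a version of the usual argument for finding and ranking its equilibria. The closest work is Patty and Penn (2023). The two commitment problems that we use generalize those behind their Propositions 3 and 6. The broader idea that ignorance can substitute for commitment appears in Crémer (1995).

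Several models with endogenous wages find that someone benefits from discrimination. In Lundberg and Startz (1983), equal treatment can raise total surplus while redistributing between groups. The dominant group gains from discrimination in Moro and Norman (2004), and firms gain from it in the wage-posting model of Bi and Li (2015). With a fixed reward, Liu et al. (2020) show that group-specific rules can harm a group, depending on initial conditions. Penn and Patty (2026a,b) study the choice of rewards and classification rules by a designer who can commit to the rule.

Our main construction also borrows from the theory of price discrimination. Nahata, Ostaszewski, and Sahoo (1990) show that, when profit has several peaks, discrimination can raise prices in every market. A seller in that setting cannot be hurt by segmentation (see also Bergemann, Brooks, and Morris 2015). Our employer can be, and this makes agreement on a ban possible.

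## 3 A Moral Hazard Model with Wage Posting

We begin with a single group of workers, of unit mass.

**The Workers' Costs.** Each worker privately observes a cost of qualification $c>0$, with distribution function $G$. We write $G(z-)$ for the left limit of $G$ at $z$.

**The Employer's Information.** A worker with qualification $q\in\{0,1\}$ generates a test result $\theta$ with density $f_q$, relative to some $\sigma$-finite measure. We take $f_0+f_1>0$ and ignore null sets. The likelihood ratio is $L=f_1/f_0\in[0,\infty]$, and a result is **favorable** if $L>1$. We assume that the test is informative:
$$\Delta\equiv\int(f_1-f_0)^+>0 .$$

**Sequence of Play.**

1. The employer commits to a wage $w\in[0,1]$, paid to anyone hired.
2. Each worker chooses $q$.
3. The employer observes each $\theta$ and chooses whether to hire, $h\in\{0,1\}$.

**Payoffs.** The worker receives $wh-cq$ and the employer receives $(q-w)h$. Thus the value of a qualified worker is normalized to 1.

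**Strategies.** A hiring rule $\eta$ maps results to hiring probabilities. It hires the unqualified with probability $x=\int\eta f_0$ and the qualified with probability $y=\int\eta f_1$. The set of attainable pairs $(x,y)$ is convex, and it is compact by weak\* compactness of the set of rules. A worker's payoff is
$$\max\{wx,\;wy-c\},$$
and we call $w(y-x)$ the **incentive**. Every rule has $y-x\le\Delta$. Equality holds for the rule $\eta^*$ that hires on exactly the favorable results, whose pair we denote by $(x^*,y^*)$.

**Patty and Penn's Specification.** Their **three-outcome test** reveals a qualified worker with probability $\phi_1\in(0,1)$ and an unqualified worker with probability $\phi_0\in(0,1)$. Otherwise it returns a garbled result, with likelihood ratio
$$\ell=\frac{1-\phi_1}{1-\phi_0}.$$
A *conservative* rule hires only workers revealed to be qualified, and has $y-x=\phi_1$. An *aggressive* rule also hires on garbled results, and has $y-x=\phi_0$. The employer is willing to hire on a garbled result when the share of qualified workers is at least
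$$t(w)=\frac{w}{\ell+(1-\ell)w}.$$
In their **two-cost model**, a share $p\in(0,1)$, the group's *potential*, has cost $c_L$. The others have a prohibitive cost, which here means $c_H>1$.

### 3.1 Equilibrium Analysis

If a share $\pi$ of workers is qualified, a best response earns the employer
$$U(\pi,w)=\int\big[\pi(1-w)f_1-(1-\pi)wf_0\big]^+ .$$
For $\pi,w\in(0,1)$, the best responses are the rules that hire when $L$ is above the **cutoff**
$$k(\pi,w)=\frac{(1-\pi)w}{\pi(1-w)}$$
and reject when $L$ is below it.

An **equilibrium** $(\pi,w,\eta)$ consists of a wage, a qualification rate, and a best response satisfying
$$G\big(w(y-x)-\big)\le\pi\le G\big(w(y-x)\big).$$
At every wage there is an equilibrium in which nobody qualifies or is hired. The set of equilibrium vectors $(\pi,w,x,y)$ is compact.

An **optimal outcome** is an equilibrium with the highest profit across all wages. This respects Patty and Penn's selection of Pareto efficient equilibria. At a given wage, a more profitable equilibrium has a higher $\pi$ and a lower cutoff, so every worker weakly prefers it as well.

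Say that $\eta$ **sustains** $(\pi,w)$ if it is a best response there and $\pi\le G(w(y-x))$. This weaker condition suffices for bounding profit from below.

**Lemma 1.** *Suppose that $\eta$ sustains $(\pi,w)$, with $\pi>0$ and $w\in(0,1)$. Then some equilibrium at wage $w$ has $\pi'\ge\pi$, $x'\ge x$, and $y'\ge y$. Its profit is at least $U(\pi,w)$.*

All proofs are in Appendix A.

## 4 Market Heterogeneity: Two Groups

Now let there be two groups, with shares $\gamma_1=\gamma\in(0,1)$ and $\gamma_2=1-\gamma$. They take the same test and have cost distributions $G_1\ge G_2$, so that group 1 is **advantaged**. A bar denotes a population average, as in $\bar G=\gamma G_1+(1-\gamma)G_2$. In the two-cost model the groups share $c_L$ and $c_H$, and $p_1\ge p_2$.

**With the Box.** The employer sees each worker's group, and each group plays its own equilibrium. An optimal outcome maximizes total profit. We denote this profit by $\Pi^{\rm com}$ when the two wages must coincide and by $\Pi^{\rm sep}$ when they may differ. Clearly $\Pi^{\rm com}\le\Pi^{\rm sep}$.

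**Without the Box.** The employer posts one wage and faces the single group $\bar G$. We denote the optimal profit by $\Pi^{\rm ban}$.

We say that BTB **strictly Pareto dominates** the box if, comparing *any* optimal outcome under BTB with *any* optimal outcome with the box,

- profit is strictly higher,
- the average payoff in each group is strictly higher, and
- no worker's payoff is lower.

## 5 Banning the Box

Table 1 divides all informative tests into three classes.

| Label | Likelihood ratio | Three-outcome test |
|---|---|---|
| **Simple** | constant on $\{L>1\}$, and never in $(0,1)$ | $\phi_0=\phi_1$ |
| **Soft** | constant on $\{L>1\}$, and sometimes in $(0,1)$ | $\phi_1>\phi_0$ |
| **Graded** | not constant on $\{L>1\}$ | $\phi_0>\phi_1$ |

*Table 1: A Typology of Tests*

A pass/fail test that qualified workers sometimes fail is soft. A test that reports qualification plus normal noise is graded.

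### 5.1 Situations in Which Someone Fails to Gain

Under a simple test, an employer who profits from hiring is always willing to provide the largest incentive that the wage allows. There is then no commitment problem for BTB to solve.

**Proposition 1.** *If the test is simple, then $\Pi^{\rm ban}\le\Pi^{\rm com}$ for all group shares and cost distributions.*

The second obstacle comes from costs, and it applies to every test.

**Proposition 2.** *Consider the two-cost model with any test and group-specific wages, and suppose that $\Pi^{\rm ban}>0$. For every optimal outcome under BTB, some optimal outcome with the box leaves every advantaged worker at least as well off. Hence BTB never strictly Pareto dominates the box in this setting.*

### 5.2 BTB with a Common Wage

Proposition 2 fails when both groups must be paid alike. For the three-outcome test, define
$$w^\circ=\frac{\sqrt\ell}{1+\sqrt\ell},\qquad t^\circ=t(w^\circ)=\frac1{1+\sqrt\ell}.$$

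**Proposition 3.** *Consider the two-cost model with the three-outcome test and a common wage. Suppose that $\phi_0\le c_L<\phi_1w^\circ$ and $p_2<t^\circ<\bar p$. Then the employer and every worker strictly gain from BTB. The wage is $w^\circ$ under BTB and lies in $(w^\circ/2,w^\circ)$ with the box. The constant $1/2$ cannot be increased.*

At the wage $w^\circ$, these markets satisfy the hypotheses of Patty and Penn's Proposition 3, under which advantaged workers are indifferent. But an employer with the box would not post $w^\circ$. At that wage, every disadvantaged worker who can qualify already does, so a small wage cut saves money on them without reducing their qualification.

**Example 1.** Let $\phi_1=0.8$, $\phi_0=c_L=0.2$, $\gamma=0.5$, $p_1=0.9$, and $p_2=0.5$. BTB raises the wage from $1/4$ to $1/3$, profit from $9/28$ to $16/45$, and every worker's payoff from $0$ to $4/45$.

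Outside the conditions of Proposition 3, everyone can also gain while the wage falls.

**Example 2.** Let $\phi_1=0.4$, $\phi_0=0.8$, $c_L=0.2$, $\gamma=0.1$, $p_1=0.2$, and $p_2=0.09$. Nobody qualifies if $w<1/4$. For $1/4\le w<1/2$, qualification requires some hiring on garbled results, and hence $\pi\ge t(1/4)=0.1$. With the box, this excludes group 2 and yields a profit of at most $0.011$. The employer instead posts $w=1/2$, hires conservatively, earns $0.0202$, and leaves every worker with $0$. Under BTB we have $\bar p=0.101$, so the employer posts $w=1/4$ and hires aggressively. Profit is $0.0308$, and every worker receives $0.05$.

### 5.3 BTB with Group-Specific Wages

Our main result shows that a second affordable cost level removes the obstacle in Proposition 2, for every test not covered by Proposition 1.

**Proposition 4.** *Suppose that the test is not simple. For every $\gamma\in(0,1)$ and $K>1$, there are distributions $G_1\ge G_2$ on three costs $c_L<c_M<1<c_H$ such that, with either common or group-specific wages:*

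1. *BTB strictly Pareto dominates the box.*
2. *Each worker's payoff under BTB is at least $K$ times his or her payoff with the box. Every worker strictly gains, except possibly when all favorable results have $L=\infty$.*
3. *Conclusion 1 holds throughout a neighborhood of $(G_1,G_2)$ in the weak topology.*

Conclusion 3 means that the result does not depend on atoms in the cost distributions. Multiplying all costs by independent lognormal noise concentrated near 1 gives examples with smooth, positive densities, and it preserves $G_1\ge G_2$. Propositions 1 and 4 together give the following.

**Corollary 1.** *Fix a test, a share $\gamma$, and either wage regime. The following are equivalent:*

- *the test is not simple;*
- *BTB strictly benefits the employer for some cost distributions;*
- *BTB strictly Pareto dominates the box on a nonempty open set of cost distributions.*

The construction gives the employer two options. A low wage attracts only the few workers with cost $c_L$. A high wage also attracts those with cost $c_M$, provided that the hiring rule rewards them.

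Under a graded test, this proviso puts a *floor* on qualification: unless enough workers qualify, the employer rejects the weaker favorable results. Under a soft test it imposes a *ceiling*: if too many qualify, the employer accepts unfavorable results. Pooling lifts one group over the floor, or uses the potential that the other has above the ceiling. It therefore improves the high-wage option, while doing nothing for the low-wage option.

**Example 3.** Let $\phi_1=0.4$, $\phi_0=0.8$, and $\gamma=0.5$. The costs $(0.08,0.48,2)$ have shares $(0.12,0.28,0.60)$ in group 1 and $(0,0.30,0.70)$ in group 2. The lowest wages that can motivate the two affordable types are $0.1$ and $0.6$. Motivating the second type also requires $\pi\ge t(0.6)=1/3$. Table 2 reports the resulting profits.

| Population | $w=0.1$ | $w=0.6$ |
|---|---|---|
| Group 1 | **0.0904** | 0.088 |
| Group 2 | 0 | 0 |
| Pooled | 0.0352 | **0.062** |

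*Table 2: Profit per Worker in Example 3*

With the box, total profit is $0.0452$, advantaged workers receive $0.02$, and disadvantaged workers receive $0$. Under BTB, profit is $0.062$ and every worker receives at least $0.12$.

## 6 BTB and Social Welfare

**Total Surplus.** Wages are transfers. Surplus is therefore maximized when the workers with $c<1$ qualify and are all hired.

**Corollary 2.** *Fix a three-outcome test with $\phi_0>\phi_1$. The market in Proposition 4 can be chosen so that BTB attains the maximum surplus, while the box attains less than $1/K$ of it.*

**The Employer's Gain.** Proposition 4 places no limit on workers' proportional gains. The employer's gain is limited by both the population and the test.

**Proposition 5.** *Suppose that $\Pi^{\rm ban}>0$.*

1. *For every test, $\Pi^{\rm ban}\le\Pi^{\rm com}/\gamma$. For every graded test and every $\gamma$ and $K$, the market in Proposition 4 can be chosen with $\Pi^{\rm ban}/\Pi^{\rm sep}$ arbitrarily close to $1/\gamma$.*
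2. *For every soft test, $\Pi^{\rm ban}\le(4/\Delta)\,\Pi^{\rm sep}$.*
3. *For every three-outcome test with $\phi_1>\phi_0$, $\Pi^{\rm ban}<4\,\Pi^{\rm com}$. No smaller constant works for all such tests and all $\gamma$, even in the two-cost model and with $\Pi^{\rm sep}$ in place of $\Pi^{\rm com}$.*

Patty and Penn's two routes to a Pareto improvement thus differ sharply once wages can adjust. An employer can raise a ceiling by paying more, because a higher wage makes a strict standard credible. No wage need be able to bring a group over a floor.

## 7 Empirical Implications

These are possibility results, and they do not say how often a ban helps everyone. In particular, the general construction uses markets with thin profit margins. The results do suggest two cautions for evaluating BTB.

**Workers.** An evaluation that holds wages fixed can miss gains to advantaged workers. The direction of the wage change does not identify the welfare effect either: every worker gains in Examples 1 and 2, although the wage rises in one and falls in the other.

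**Employers.** Freedom to set wages by group need not remove an employer's interest in a ban. In Example 3, the employer would pay to give up both the information and that freedom, provided that the commitment were visible to workers.

## 8 Discussion, Extensions, and Conclusions

**Extensions.** Our analysis leaves three questions open.

1. **Richer Contracts.** We exclude menus and wages that depend on the test result. Either could ease the commitment problem.
2. **Competition.** Our employer captures the profit from the qualification that a ban induces. Competing employers would share it.
3. **Exact Bounds for Soft Tests.** We have not determined the largest profit ratio for each individual soft test.

**Concluding Thoughts.** The indifference of advantaged workers in Patty and Penn's Pareto improvements depends on the fixed wage. When the employer posts wages, any test under which the employer can gain from BTB is also one under which the employer and both groups can gain together.

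## Appendix A: Proofs

We use the following properties of $U$, all immediate from its definition.

- $U$ is continuous, $0\le U(\pi,w)\le\pi(1-w)$, and $U$ is convex in $\pi$.
- $U$ is nondecreasing in $\pi$ and nonincreasing in $w$, strictly so where it is positive.
- $\eta^*$ is a best response at $(w,w)$, and $U(w,w)=\Delta w(1-w)$.
- If the test is not graded and $U(\pi,w)>0$, every best response hires on all favorable results.

### Proof of Lemma 1

Consider the triples $(\pi',x',y')\ge(\pi,x,y)$ for which a rule with pair $(x',y')$ sustains $(\pi',w)$. This set is nonempty, and it is compact because $G$ is upper semicontinuous. Choose a triple with $\pi'$ maximal. If $\pi'=1$, it is an equilibrium.

Otherwise, take $\pi_n\downarrow\pi'$ with $\pi'<\pi_n<1$, and best responses $(x_n,y_n)$ at $(\pi_n,w)$. Their cutoffs are strictly lower, so $(x_n,y_n)\ge(x',y')$. Maximality gives $G(w(y_n-x_n))<\pi_n$. A subsequential limit $(x'',y'')\ge(x',y')$ is a best response at $(\pi',w)$, and its incentive $z''$ satisfies $G(z''-)\le\pi'$.

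Let $z_*=\min\{z:G(z)\ge\pi'\}$, so that $z_*\le w(y'-x')$. If $z''\ge z_*$, then $(x'',y'')$ gives an equilibrium. If $z''<z_*$, a mixture of the two best responses has incentive $z_*$, and $G(z_*-)\le\pi'\le G(z_*)$. ∎

### Proof of Proposition 1

We may assume that $\Pi^{\rm ban}>0$. Let $(\pi,w,\eta)$ be optimal under BTB, so that $w\in(0,1)$, and set $r_g=G_g(w\Delta)$. Since $\pi\le\bar r$, monotonicity and convexity give
$$\Pi^{\rm ban}\le\sum_g\gamma_g\,U(r_g,w).\tag{1}$$
Suppose that $U(r_g,w)>0$. Some best response at $(r_g,w)$ hires on all favorable results and rejects when $L=0$. Because the test is simple, it has $y-x=\Delta$ whatever it does when $L=1$. It therefore sustains $(r_g,w)$ for group $g$. By Lemma 1, the common wage $w$ yields at least the right side of (1). ∎

### Proof of Proposition 2

Let $(\pi,w,\eta)$ be optimal under BTB. Then $0<\pi\le\bar p<1$, $0<w<1$, and $w(y-x)\ge c_L$. Write $k=k(\pi,w)$.

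**Making the Incentive Bind.** For $0<w'<w$ we have $U(\pi,w')>\Pi^{\rm ban}$. By Lemma 1, every best response at $(\pi,w')$ then has incentive below $c_L$. Letting $w'\uparrow w$ gives a best response at $(\pi,w)$ whose pair is at least $(x,y)$ and whose incentive is at most $c_L$.

A mixture of this rule with $\eta$ has incentive exactly $c_L$, gives an optimal outcome, and is weakly better for all workers. We may therefore assume that $w(y-x)=c_L$. Every worker then receives $wx=c_Lx/(y-x)$.

**Comparison with Group 1.** The outcome $(\pi,w,\eta)$ is now also an equilibrium for group 1 alone. If it is optimal for that group, we are done.

Otherwise, let $(\pi_1,w_1,\eta_1)$ be optimal for group 1. Its profit exceeds $\Pi^{\rm ban}$, so Lemma 1 implies $\pi_1>\bar p\ge\pi$. Define $w'\in(w,1)$ by $k(\pi_1,w')=k$. The rule $\eta$ sustains $(\pi_1,w')$ for group 1, so optimality requires $w_1\le w'$.

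If $w_1=w'$, applying Lemma 1 to $\eta$ gives an optimal outcome for group 1 with a wage above $w$ and a pair at least $(x,y)$. Every worker weakly prefers it.

If $w_1<w'$, the cutoff of $\eta_1$ is below $k$, so $\eta_1\ge\eta$. The rule $\eta$ is supported on $\{L\ge k\}$, and $\eta_1-\eta$ is supported on $\{L\le k\}$. Hence $y\ge kx$ and $y_1-y\le k(x_1-x)$, which together give $xy_1\le x_1y$. Every advantaged worker thus receives at least
$$w_1x_1\ge\frac{c_Lx_1}{y_1-x_1}\ge\frac{c_Lx}{y-x}. \qquad ∎$$

### Proof of Proposition 3

The hypotheses imply $\phi_1>\phi_0$, so $\ell<1$.

**One Group.** Fix $w\in(0,1)$ and an equilibrium with $\pi>0$. Let $e$ be the probability of hiring on a garbled result. Then
$$w[\phi_1-e(\phi_1-\phi_0)]\ge c_L.\tag{2}$$
It follows that $w\ge c_L/\phi_1$. Since $w\phi_0<c_L$, it also follows that $e<1$, and so $\pi\le t(w)$. Conversely, at such a wage the conservative rule sustains $\pi=\min\{p,t(w)\}$. The best profit at a wage $w\ge c_L/\phi_1$ is therefore
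$$\phi_1\min\{p(1-w),H(w)\},\qquad H(w)\equiv(1-w)t(w).\tag{3}$$
Writing $u=\ell+(1-\ell)w$, we have
$$H(w)=\frac{1+\ell-u-\ell/u}{(1-\ell)^2}.$$
Thus $H$ is strictly concave. Its maximum is $(1+\sqrt\ell)^{-2}$, attained at $u=\sqrt\ell$, that is, at $w^\circ$.

Workers' payoffs are nondecreasing in $e$. When (2) binds, both types receive
$$R(w)=\frac{\phi_1w-c_L}{1-\ell}.$$
So every worker receives at most $R(w)$, with equality if $\pi<p$.

**Under BTB.** Since $\bar p>t^\circ$, (3) is uniquely maximized at $w^\circ$, with $\pi=t^\circ<\bar p$. Profit is $\phi_1H(w^\circ)$, and every worker receives $R(w^\circ)$.

**With the Box.** The employer maximizes the concave function
$$F(w)=\sum_g\gamma_g\min\{p_g(1-w),H(w)\}$$
over $[c_L/\phi_1,1]$. Since $p_1>t^\circ>p_2$, we have $F'(w^\circ)=-(1-\gamma)p_2<0$. Any maximizer $w$ is therefore below $w^\circ$. Then $F(w)\le H(w)<H(w^\circ)$ and $R(w)<R(w^\circ)$, so everyone strictly gains from BTB.

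In Example 1, $F'(1/4)=10/49-1/4<0$, so the wage with the box is $c_L/\phi_1=1/4$.

**The Wage Bound.** Write $t=t(w)$ at a maximizer. We have $t\ge p_2$, since otherwise $F=H$ near $w$ and $H'(w)>0$. The right derivative of $F$ at $w$ is nonpositive, so
$$\gamma(1-w)t'(w)\le\gamma t+(1-\gamma)p_2\le t.$$
Using $(1-w)t'(w)=(1-t)/u$ and $ut=w$, this becomes $\gamma(1-t)\le w$. Hence
$$t^\circ<\bar p\le t+\gamma(1-t)\le t+w.$$
Finally, $t'=\ell/u^2\ge1$ on $[0,w^\circ]$, so $w^\circ-w\le t^\circ-t<w$.

**Tightness.** Fix a small $\varepsilon>0$, and set $\gamma=1/3$, $p_1=1-\varepsilon$, $p_2=1/4+\varepsilon$, $\phi_1=\delta$, and $\phi_0=c_L=\delta^2$. Then $\bar p=1/2+\varepsilon/3$. As $\delta\to0$, both $w^\circ$ and $t^\circ$ tend to $1/2$, so the hypotheses hold for small $\delta$.

Moreover, $H(w)\to w(1-w)$ uniformly. At $w=p_2$, the limit of $F$ has left derivative $1-2p_2>0$ and right derivative $(1-4p_2)/3<0$. The wage with the box thus tends to $1/4+\varepsilon$, and $\varepsilon$ was arbitrary. ∎

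### Proof of Proposition 4

**The Two Options.** For $c\in(0,\Delta)$, let $S_c$ be the set of $(\pi,w)\in[0,1]^2$ at which some best response has incentive at least $c$. This set is compact, contains $(c/\Delta,c/\Delta)$, and has $w\ge c/\Delta$ throughout. Define
$$V_c(p)=\max\{U(\pi,w):(\pi,w)\in S_c,\ \pi\le p\},$$
with $\max\emptyset=0$. The function $V_c$ is nondecreasing, and it is right-continuous by compactness.

Let $G[\lambda,p]$ put masses $\lambda$, $p-\lambda$, and $1-p$ on $c_L$, $c_M$, and $c_H=2$. Call an equilibrium with $\pi>0$ **broad** if its incentive is at least $c_M$, and **narrow** otherwise. A broad equilibrium earns at most $V_{c_M}(p)$. A narrow one has $\pi\le\lambda$ and earns at most $V_{c_L}(\lambda)$. By Lemma 1, the optimal profit is
$$\max\{V_{c_L}(\lambda),V_{c_M}(p)\}.$$

We will set $c_L=v\Delta$ and $c_M=w_0\Delta$, where $0<v<1/2<w_0<1$. Then $V_{c_L}(\lambda)\le U(\lambda,v)$, and strict monotonicity of $U$ gives:

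> **(A)** If $(\lambda,v)\in S_{c_L}$ and $U(\lambda,v)>V_{c_M}(p)$, every optimal outcome for $G[\lambda,p]$ has $(\pi,w)=(\lambda,v)$.

In both cases below, we choose $G_g=G[\lambda_g,p_g]$ and a number $M$ so that
$$\Pi^{\rm com}=\Pi^{\rm sep}=\sum_g\gamma_gU(\lambda_g,v)<M\le V_{c_M}(\bar p).\tag{4}$$
This shows that the employer strictly gains. By convexity, it also gives $V_{c_L}(\bar\lambda)\le U(\bar\lambda,v)<M$. Consequently:

> **(B)** Under BTB, every equilibrium with profit at least $M$ is broad, and so has $w>1/2$. This includes every optimal outcome.

**Case 1: Graded Tests.** Let $\Lambda$ be the essential supremum of $L$, and let $d=\int_{\{L=\Lambda\}}(f_1-f_0)$. Because the test is graded, $d<\Delta$.

Fix $c_0\in(\max\{d,\Delta/2\},\Delta)$. A rule with $x=0$ hires only when $L=\infty$, and so has $y\le d$. By compactness, there is an $x_0>0$ such that $y-x\ge c_0$ implies $x\ge x_0$.

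Take $c_M\in(c_0,\Delta)$. Let $a$ be the least $\pi$ in $S_{c_M}$, and let $M=V_{c_M}(a)$. Then $a\le w_0<1$.

We claim that $M>0$. Take $(a,w)\in S_{c_M}$, and note that $(1-a)w>0$. If $U(a,w)=0$, the integrand defining $U$ is nowhere positive, and a best response hires only where $a(1-w)f_1=(1-a)wf_0$. Up to a null set, those results have $L=\Lambda$. This gives $y-x\le d<c_M$, a contradiction.

At such a pair we also have $(1-a)wx_0\le a(1-w)$. Therefore
$$M\le1-w_0,\qquad 1-a\le 2(1-w_0)/x_0 .$$
So $M\to0$ and $a\to1$ as $c_M\uparrow\Delta$.

Fix $\varepsilon>0$ with $\gamma(1+\varepsilon)<1$. Choose $c_M$ close enough to $\Delta$ that $a>1/2$ and that
$$\Delta v(1-v)=(1+\varepsilon)M$$
has a solution with $0<Kv<x_0/2$. By right-continuity, choose $p_1\in(a,1)$ with $V_{c_M}(p_1)<(1+\varepsilon)M$. Then choose $p_2\in(0,a)$ with $\bar p>a$. Set $\lambda_1=v$ and $\lambda_2=0$.

*With the box.* By (A), group 1 has $\pi=w=v$ and yields $(1+\varepsilon)M$. Its workers receive at most $v$.

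Since $\lambda_2=0$ and $p_2<a$, every equilibrium for group 2 has $\pi=0$, at any wage. It follows that $wx=0$ and $wy\le d<c_M$ for that group, so its workers receive $0$. Total profit in either regime is $\gamma(1+\varepsilon)M<M$, which verifies (4).

*Under BTB.* By (B), $y-x\ge c_M>c_0$ and $w>1/2$. Every worker therefore receives at least $wx>x_0/2>Kv$. This proves conclusions 1 and 2, and it also gives
$$\Pi^{\rm ban}/\Pi^{\rm sep}\ge\frac{1}{\gamma(1+\varepsilon)}.\tag{5}$$

**Case 2: Soft Tests.** Let $d'=\int_{\{L=0\}}f_0$. Since $\Delta=\int_{\{L<1\}}(f_0-f_1)$ and the test is soft, $d'<\Delta$.

Take $c_M\in(\max\{d',\Delta/2\},\Delta)$ and let $M=V_{c_M}(1)$. Then $0<U(w_0,w_0)\le M\le1-w_0$. Choose $c_M$ close enough to $\Delta$ that
$$\Delta v(1-v)=2M$$
has a solution with $0<Kv<1/2$.

Let $b$ be the least $\pi$ among the pairs in $S_{c_M}$ that attain $M$. We have $b\ge w_0$, because $\pi<w_0\le w$ implies $U(\pi,w)<U(w_0,w_0)$. We also have $b<1$. Indeed, a pair attaining $M$ has $w<1$, and a best response at $(1,w)$ hires whenever $L>0$, so that $y-x\le d'<c_M$.

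Choose $1/2<p_2<b<p_1<1$ with $\bar p>b$. Then
$$V_{c_M}(p_1)=V_{c_M}(\bar p)=M,\qquad m\equiv V_{c_M}(p_2)<M.$$
Fix $0<\varepsilon<(1-\gamma)(M-m)$. Since $U(0,v)=0$ and $U(v,v)=2M$, there are $0<\lambda_2<\lambda_1<v$ with
$$U(\lambda_1,v)=M+\varepsilon,\qquad U(\lambda_2,v)=m+\varepsilon .$$

*With the box.* At $(\lambda_g,v)$, the cutoff exceeds 1 and profit is positive. Hence $\eta^*$ is the unique best response, and $(\lambda_g,v)\in S_{c_L}$. By (A), both groups face the wage $v$ and the rule $\eta^*$, so the two regimes coincide.

Total profit is $\gamma M+(1-\gamma)m+\varepsilon<M$, which verifies (4). The incentive is exactly $c_L$, so every worker receives $vx^*$.

*Under BTB.* Profit is positive, so all favorable results are hired and $x\ge x^*$. By (B), every worker receives at least $wx\ge x^*/2\ge Kvx^*$. Workers with cost $c_L$, who are present in both groups, receive at least $wx+c_M-c_L>vx^*$.

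If $x^*>0$, every worker strictly gains. Since $x^*=0$ only when all favorable results have $L=\infty$, conclusions 1 and 2 follow.

**Robustness.** Suppose that conclusion 3 fails in one of the wage regimes. Then there are distributions $G_g^n\to G_g$, and optimal outcomes for them with and without the box, that violate strict Pareto dominance. Pass to a subsequence along which all the vectors $(\pi,w,x,y)$ converge. Whenever $G^n\to G$ weakly and $z_n\to z$,
$$G(z-)\le\liminf G^n(z_n-),\qquad \limsup G^n(z_n)\le G(z).$$
The limits are therefore equilibria of the original market. Also, a best response with $\pi<G(w(y-x)-)$ sustains $(\pi,w)$ for $G^n$ once $n$ is large. We use this observation and Lemma 1 to bound the limiting profits.

*Under BTB.* Take a pair in $S_{c_M}$ that attains $M$, with $\pi=a$ in Case 1 and $\pi=b$ in Case 2. Both coordinates lie in $(0,1)$. Multiply the odds of $\pi$ and of $w$ by a common factor slightly above 1. The cutoff is unchanged, the incentive now exceeds $c_M$, and $\pi$ remains below $\bar p$. The limiting profit is thus at least $M$, and (B) applies to the limit.

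*With the box.* For each group with $\lambda_g>0$, consider $(\lambda_g-\delta,v+\delta)$ for small $\delta>0$. In Case 2, $\eta^*$ remains a best response, with incentive above $c_L$. In Case 1, the cutoff is $k=1+O(\delta)$, and the rule that hires when $L>k$ has
$$y-x\ge\Delta-(k-1)\int_{\{1<L\le k\}}f_0=\Delta-o(\delta).$$
Its incentive again exceeds $v\Delta=c_L$. These pairs use a common wage. Letting $\delta\to0$ shows that the limiting outcome with the box is optimal for the original market.

*Comparison.* The inequalities of Cases 1 and 2 therefore apply to the limits. BTB gives strictly higher profit, and it gives each group a strictly higher average payoff and a strictly higher $wy$. It also gives each group a strictly higher $wx$, except in Case 2 with $x^*=0$. In that exceptional case, the cutoffs with the box exceed 1 for large $n$, so $x=0$ there exactly.

Average payoffs converge, because the functions $c\mapsto\max\{wx,wy-c\}$ are bounded, continuous, and uniformly convergent. For large $n$, then, profit and both group averages are strictly higher under BTB, and neither $wx$ nor $wy$ is lower for either group. This is strict Pareto dominance, a contradiction. ∎

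### Proof of Corollary 2

Use Case 1 above, where now $\Delta=\phi_0$ and $d=\phi_1$. An incentive of $c_M$ requires $w\ge w_0$ and some hiring on garbled results, so $a=t(w_0)$. Since $\bar p>a$, the optimal outcome under BTB is $(\bar p,w_0)$ with aggressive hiring.

All workers with $c<1$ then qualify and are hired, so surplus is maximal. It exceeds $x_0/2$, because every worker's payoff does. Surplus with the box is at most the mass of qualified workers, which is $\gamma v<x_0/(2K)$. ∎

### Proof of Proposition 5

Let $(\pi,w,\eta)$ be optimal under BTB, with incentive $z$. Then $\pi>0$ and $w\in(0,1)$.

**Part 1.** Since $\pi\le\bar G(z)\le G_1(z)$, the rule $\eta$ sustains $(\pi,w)$ for group 1. Lemma 1 gives $\Pi^{\rm com}\ge\gamma\Pi^{\rm ban}$. Tightness follows from (5).

**Part 2.** Inequality (1) holds for every test, with $r_g=G_g(w\Delta)$. It is enough to earn $(\Delta/4)U(r_g,w)$ from each group with $U(r_g,w)>0$.

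If $r_g\le w$, the cutoff at $(r_g,w)$ is at least 1, so $\eta^*$ is a best response and sustains $(r_g,w)$. If $r_g>w$, let $w'=(w+r_g)/2$. Then $w'\le r_g\le G_g(w'\Delta)$, so $\eta^*$ sustains $(w',w')$. The resulting profit is at least
$$\Delta w'(1-w')\ge\Delta\cdot\frac{r_g}2\cdot\frac{1-w}2\ge\frac\Delta4\,U(r_g,w).$$

**Part 3.** Here $\Delta=\phi_1$ and $t(w)\ge w$. Let $s_g=G_g(z)$, so that $\bar s\ge\pi$.

If $\pi>t(w)$, all garbled results are hired and $z\le w\phi_0$. Either the conservative or the aggressive rule is a best response at $(s_g,w)$, and each has incentive at least $z$. Thus $(s_g,w)$ is sustained for group $g$, and convexity gives $\Pi^{\rm com}\ge\Pi^{\rm ban}$.

If $\pi\le t(w)$, then $\Pi^{\rm ban}=\phi_1\pi(1-w)$. Post the common wage $w'=\max\{w,1/2\}$. Since $s_gw'\le t(w')$ and $\phi_1w'\ge z$, the conservative rule sustains $(s_gw',w')$ for each group. Therefore
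$$\Pi^{\rm com}\ge\phi_1\pi\,w'(1-w')>\tfrac14\,\phi_1\pi(1-w).$$

For tightness, take the two-cost model with
$$\phi_1=\gamma=\delta,\qquad\phi_0=c_L=p_2=\delta^2,\qquad p_1=1-\delta .$$
Then $\bar p=\delta(1-\delta^2)\le t(\delta)$, so the conservative rule sustains $(\bar p,\delta)$ under BTB. Hence $\Pi^{\rm ban}\ge\delta^2(1-\delta^2)(1-\delta)$.

Formula (3) required only $\phi_0\le c_L$ and $\phi_0<\phi_1$. It gives $\Pi^{\rm sep}\le\delta^2[(1+\sqrt\ell)^{-2}+\delta]$. Since $\ell=1/(1+\delta)$, the ratio $\Pi^{\rm ban}/\Pi^{\rm sep}$ tends to 4 as $\delta\to0$. ∎

## References

Arrow, Kenneth J. 1973. "The Theory of Discrimination." In *Discrimination in Labor Markets*, ed. Orley Ashenfelter and Albert Rees. Princeton University Press.

Bergemann, Dirk, Benjamin Brooks, and Stephen Morris. 2015. "The Limits of Price Discrimination." *American Economic Review* 105(3):921–957.

Bi, Sheng, and Yuanyuan Li. 2015. "Holdup and Hiring Discrimination with Search Friction." MPRA Paper 65100.

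Coate, Stephen, and Glenn C. Loury. 1993. "Will Affirmative-Action Policies Eliminate Negative Stereotypes?" *American Economic Review* 83(5):1220–1240.

Crémer, Jacques. 1995. "Arm's Length Relationships." *Quarterly Journal of Economics* 110(2):275–295.

Doleac, Jennifer L., and Benjamin Hansen. 2020. "The Unintended Consequences of 'Ban the Box': Statistical Discrimination and Employment Outcomes When Criminal Histories Are Hidden." *Journal of Labor Economics* 38(2):321–374.

Liu, Lydia T., Ashia Wilson, Nika Haghtalab, Adam Tauman Kalai, Christian Borgs, and Jennifer Chayes. 2020. "The Disparate Equilibria of Algorithmic Decision Making when Individuals Invest Rationally." *Conference on Fairness, Accountability, and Transparency*. arXiv:1910.04123.

Lundberg, Shelly J., and Richard Startz. 1983. "Private Discrimination and Social Intervention in Competitive Labor Markets." *American Economic Review* 73(3):340–347.

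Moro, Andrea, and Peter Norman. 2004. "A General Equilibrium Model of Statistical Discrimination." *Journal of Economic Theory* 114(1):1–30.

Nahata, Babu, Krzysztof Ostaszewski, and P. K. Sahoo. 1990. "Direction of Price Changes in Third-Degree Price Discrimination." *American Economic Review* 80(5):1254–1258.

Patty, John W., and Elizabeth Maggie Penn. 2023. "Ban the Box? Information, Incentives, and Statistical Discrimination." *Quarterly Journal of Political Science* 18(4):513–542. arXiv:2208.08348.

Penn, Elizabeth Maggie, and John W. Patty. 2026a. "Revisiting Fairness Impossibility with Endogenous Behavior." arXiv:2604.06378.

Penn, Elizabeth Maggie, and John W. Patty. 2026b. "Classification in Equilibrium: Structure of Optimal Decision Rules." arXiv:2612.00375.

Phelps, Edmund S. 1972. "The Statistical Theory of Racism and Sexism." *American Economic Review* 62(4):659–661.
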